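# Truthfulness versus approximation for MAX SAT with cardinality constraint

Claude

*Autonomous unpublished manuscript*

Sviridenko proved that MAX SAT with at most $P$ true variables out of $n$ has a $(1-e^{-1})$-approximation, just as it does when no variable is negated. We ask whether negations remain harmless when the clauses are private to selfish agents, each of whom may hold many clauses. Suppose that clauses have at most $r\ge2$ literals and that a lie may gain an agent at most an $\eta$ fraction of its maximum value. We give a polynomial time mechanism with performance guarantee $\Omega(\eta+\sqrt{\eta/r}+1/P+P/n)$, and prove that no factor $n^\varepsilon$ can be gained unless $NP=RP$. Under this assumption, negations lower the best worst case guarantee of a truthful-in-expectation mechanism from $1-e^{-1}$ to $n^{-1/2+o(1)}$.

## 1 Introduction

In cardinality constrained MAX SAT (CC-MAX SAT) we are given weighted clauses over variables $x_1,\dots,x_n$, $n\ge2$, and an integer $1\le P\le n$. We identify an assignment with the set $T$ of its true variables, and look for a set with $|T|\le P$ that satisfies clauses of maximum total weight. Clauses are nonempty and contain each variable at most once. Weights are positive integers. We write $r\ge2$ for a bound on the length of clauses, where $r=\infty$ is allowed.

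Here the clauses belong to agents. Agent $k$ has a private nonempty list of weighted clauses, and its value $f_k(T)$ is the weight of those satisfied by $T$. A *mechanism* receives a reported list from each agent, chooses a feasible set, possibly at random, and charges payments. The *utility* of an agent is its expected value minus its expected payment. Let $OPT(f)=\max_{|T|\le P}f(T)$. A mechanism has *guarantee* $\alpha$ if on true reports the expected total value is at least $\alpha\,OPT(\sum_kf_k)$. It is *polynomial* if it runs in expected polynomial time.

For $0\le\eta\le1$, a mechanism is *$\eta$-truthful* if, whatever the others report, no lie raises the utility of agent $k$ by more than $\eta\,OPT(f_k)$. For $\eta=0$ this is truthfulness in expectation, and we simply say *truthful*. A mechanism is *strongly $\eta$-truthful* if payments are nonnegative and the utility of the true report is nonnegative and at least $1-\eta$ times that of any lie. This is the notion used in [8], and it implies the first one. Our mechanisms satisfy the strong notion, while our hardness results assume only the weak one.

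Without incentives the problem is well understood. Feige [9] showed that it is NP-hard to beat $1-e^{-1}$ even without negations. Sviridenko [17] attained $1-e^{-1}$ for arbitrary clauses by rounding a linear program with at most $P$ independent draws. Without negations the expected value of this rounding is concave. Dughmi [6], following the approach of [7], used this fact to obtain a truthful mechanism with guarantee $1-e^{-1}$. So one rounding handles negations and incentives separately, and it is natural to ask whether they can be handled together.

The closest negative results concern combinatorial public projects [15], where valuations are monotone. When *exactly* $P$ items must be chosen, the guarantee $n^{-1/2+\varepsilon}$ is hard for deterministic truthful mechanisms with coverage valuations [1]. It is also impossible for randomized ones that make polynomially many value queries to submodular valuations [4]. For randomized mechanisms and explicit coverage valuations, Dobzinski and Vondrák [5] excluded constant guarantees unless $NP\subseteq P/poly$. When *at most* $P$ items are chosen, Dughmi and Vondrák [8] excluded the guarantee $n^{-\gamma}$ for submodular valuations in the value oracle model, for some small constants $\gamma,\eta>0$. O'Connell and Stearns [14] studied implementation of a multiagent version of MAX SAT with no cardinality constraint.

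In this work we determine the tradeoff between truthfulness and approximation for CC-MAX SAT, up to lower order factors and assuming $NP\ne RP$. Put

$$\theta=\max\{\eta,\sqrt{\eta/r}\},\qquad \beta=\max\{1/P,\ P/n\}.$$

Theorem 1 gives a mechanism with guarantee $(\theta+\beta)/19$. Theorem 2 shows that $n^\varepsilon(\theta+\beta)$ cannot be attained. It also shows that for fixed $\eta>0$ and $r$, no guarantee valid for all $n$ and $P$ exceeds $\theta$ by more than a factor polylogarithmic in $1/\eta$. Thus the answer is about $\sqrt\eta$ for short clauses and about $\eta$ for long ones. For long clauses it is therefore nearly optimal to run Sviridenko's algorithm with probability $\eta$ and otherwise set all variables false. The proof also improves the bound of [5] from "no constant" to the tight $n^{-1/2+\varepsilon}$ (Theorem 3), and it leads to a classification of clause types (Theorem 4).

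Two ideas in the hardness proof come from [1, 5, 8]. We scale a valuation until payments are negligible, and we compare with the outcome for an additive valuation supported on a hidden set. The difficulty is that we know only the expected part of the hidden set that this outcome contains. It may contain a small part always, or a large part rarely. We find a dominant scale of its distribution and use one of two reductions, according to whether the clauses are long enough to detect that scale.

## 2 Concave relaxation and mechanism

Assume that $\eta>0$. Fix a rational $\tau$ with $\theta/8\le\tau\le\theta/4$, and let $\zeta=\eta\tau/(16n)$. Let $I_j^+$ and $I_j^-$ be the index sets of the unnegated and negated variables of a clause $C_j$, and let $w_j$ be its weight. Define

$$\varphi_j(y)=\begin{cases}1-\bigl(1-\frac1P\sum_{i\in I_j^+}y_i\bigr)^P&\text{if }I_j^-=\emptyset,\\ 1-y_i&\text{if }I_j^-=\{i\},\\ 1-\tau^2&\text{if }|I_j^-|\ge2.\end{cases}$$

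Let $\hat f_k(y)=\sum w_j\varphi_j(y)$, summed over the clauses of agent $k$, and let $\hat f_{-k}=\sum_{l\ne k}\hat f_l$. Consider the program

$$\max\ \sum_k\hat f_k(y)\tag{1}$$

subject to

$$\sum_{i=1}^ny_i\le P,\tag{2}$$

$$\tau/n\le y_i\le\tau,\qquad i=1,\dots,n.\tag{3}$$

Each $\varphi_j$ is concave on this polytope. Hence the ellipsoid method [11] finds, deterministically and in polynomial time, a feasible point whose value is within $\zeta$ of the optimum. The mechanism is as follows.

1. Compute such a point $y^*$ for the reported lists. For each $k$, compute such a point $y^{(k)}$ for the objective $\hat f_{-k}$, without using the report of agent $k$.
2. Make $P$ independent draws. Each draw yields index $i$ with probability $y_i^*/P$, and nothing with the remaining probability. Output the set $T$ of drawn indices.
3. Charge agent $k$ the amount $\hat f_{-k}(y^{(k)})+\zeta-\hat f_{-k}(y^*)$, which is nonnegative.

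Step 2 is the rounding of [17, 6]. Step 3 is the Vickrey–Clarke–Groves (VCG) rule for the functions $\hat f_k$, corrected for the optimization error.

## 3 Analysis of the mechanism

**Lemma 1** *Let $T$ be obtained by Step 2 from a point $y$ satisfying (2)–(3), and let $d_j=Pr(T\text{ satisfies }C_j)-\varphi_j(y)$. Then $d_j=0$ if $I_j^-=\emptyset$, and $0\le d_j\le\eta/4$ otherwise.*

*Proof.* The first claim follows from the independence of the draws. For the second, note that $\min\{\tau,r\tau^2\}\le\eta/4$, and that for $i\ne l$

$$y_i-y_i^2/2\le Pr(i\in T)\le y_i,\qquad Pr(i,l\in T)\le y_iy_l.\tag{4}$$

If $|I_j^-|\ge2$, then (4) gives $0\le d_j\le\tau^2\le\eta/4$. If $I_j^-=\{i\}$, then

$$d_j=y_i-Pr(i\in T)+Pr(i\in T\text{ and }T\cap I_j^+\ne\emptyset),$$

so $0\le d_j\le r\tau^2$ by (4). Also $d_j\le y_i\le\tau$, since probabilities are at most one. $\square$

**Theorem 1** *For all $n,P,r$ and rational $\eta\in[0,1]$, CC-MAX SAT has a polynomial strongly $\eta$-truthful mechanism with guarantee $\max\{\theta/16,\beta/3\}\ge(\theta+\beta)/19$.*

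*Proof.* First consider the mechanism of Section 2. Let $S$ be an optimal set, and put $y_i=\tau$ on $S$ and $y_i=\tau/n$ elsewhere. This point is feasible because $\tau\le1/4$. By (4) and the definition of $\varphi_j$, every clause satisfied by $S$ has $\varphi_j(y)\ge7\tau/8$. Since $OPT\ge1$, Lemma 1 shows that the expected value is at least $(7\tau/8)OPT-\zeta\ge(\theta/16)OPT$.

Fix an agent $k$ and the other reports. Let $\hat f_k$ refer to the true list of the agent, let $W^-$ be the weight of its clauses with a negation, and put $b=\hat f_k(y^{(k)})$. By (3) and (4),

$$b\ge\max\{3W^-/4,\ \tau/(2n)\},$$

and so $\zeta\le\eta b/8$. Suppose that a report of the agent leads to the point $y$. By Lemma 1 its utility lies between $U(y)$ and $U(y)+\eta W^-/4$, where

$$U(y)=\hat f_k(y)+\hat f_{-k}(y)-\hat f_{-k}(y^{(k)})-\zeta .$$

The true report maximizes $U$ to within $\zeta$. Its utility $u$ is therefore at least $U(y^{(k)})-\zeta=b-2\zeta\ge3b/4$. A lie gains at most

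$$\zeta+\eta W^-/4\le\eta b/8+\eta b/3\le\eta u.$$

Thus the mechanism is strongly $\eta$-truthful.

For the guarantee $\beta/3$ we use a small fixed range, as in [16]. Choose the best cyclic interval of $\{1,\dots,n\}$ of length at most $P$, including the empty one, and charge the VCG payments with the Clarke pivot. This is strongly $0$-truthful. If $S=\emptyset$, the outcome is optimal. Otherwise each clause satisfied by $S$ is satisfied by a singleton contained in $S$, which gives the guarantee $1/P$. A random interval of length $\min\{P,\lfloor n/2\rfloor\}$ makes each literal true with probability at least $P/(3n)$, which gives the guarantee $P/(3n)$.

We choose between the two mechanisms using only $n,P,r$ and $\eta$. $\square$

## 4 Hardness

Throughout this section we fix a polynomial $\eta$-truthful mechanism for one agent, with guarantee $\alpha\in(0,1]$. It need only accept clauses with at most $r$ literals and at most one negation, which we call *admissible*. Logarithms are to base two.

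### 4.1 Preliminaries

To *run the mechanism symmetrically* on a list means to rename the variables by a uniformly random permutation $\pi$, sort the list into a canonical order, run the mechanism, and undo the renaming. For a set $S$ of size $P$, let $g_S$ consist of the unit clauses $x_i$, $i\in S$, each of weight one. Let $T_S$ be the output of the symmetric run on $g_S$, and put $\rho=|T_S\cap S|/P$.

**Lemma 2** *The distribution of $\rho$ does not depend on $S$, and $E\rho\ge\alpha$. Given their sizes, $T_S\cap S$ and $T_S\setminus S$ are independent uniformly random subsets of $S$ and of its complement.*

*Proof.* The input of the mechanism depends only on $\pi(S)$, which is a uniformly random set of size $P$. Given this set and the output of the mechanism, the restrictions of $\pi$ to $S$ and to its complement are independent uniform bijections. Finally, $OPT(g_S)=P$. $\square$

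A set function $F$ *has cost $W$* if, up to an additive constant, it is given as a sum of admissible clauses with positive rational weights of total at most $W$.

**Lemma 3** *Given $F$ of cost $W$ and a rational $\delta>0$, we can sample in expected polynomial time a feasible set $T$ such that, for every $S$ of size $P$,*

$$E\,F(T)\ge E\,F(T_S)-\eta W-\delta.$$

*Proof.* Multiply the weights by an integer $\lambda\ge2n/\delta$ that clears their denominators, and run the mechanism symmetrically on the resulting list $f$. Let $T$ be the output. Let $p$ and $p'$ be the expected payments in the symmetric runs on $f$ and $g_S$. Averaging the truthfulness inequalities over $\pi$ gives

$$E f(T)-p\ge E f(T_S)-p'-\eta\lambda W,$$

$$E g_S(T_S)-p'\ge E g_S(T)-p-\eta P.$$

Add them, use $0\le g_S\le P$, and divide by $\lambda$. $\square$

For a set $A$ of variables, let $\chi_A(T)$ be $1$ if $T$ meets $A$ and $0$ otherwise. If $A=\{i_1,\dots,i_t\}$ with $t\le r$, then $\chi_A$ has cost $1$. The function $-\chi_A$ has cost $t$, because

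$$-\chi_A=-t+\sum_{l=1}^t(\bar x_{i_l}\vee x_{i_1}\vee\dots\vee x_{i_{l-1}}).\tag{5}$$

Indeed, exactly one of these clauses is false if $T$ meets $A$, and none is false otherwise.

The next lemma selects the scale. A related use of truncated moments appears in [8].

**Lemma 4** *Let $0<\kappa\le\alpha/(4\log(8/\alpha))$ and $h_s=1-(1-\rho)^s$. There is a power of two $s^*$ with $1\le s^*\le1/\kappa$ such that*

$$E\,h_s\ge s\kappa/2\qquad\text{for all integers }1\le s\le s^*,\tag{6}$$

$$E\bigl[h_{s^*}^2\bigl(1-L(1-\rho)^{8Ls^*}\bigr)\bigr]\ge s^*\kappa/5\qquad\text{for }L=1,2,4,\dots\tag{7}$$

*Proof.* For $s=1,2,4,\dots$ put $\psi(s)=E[\min\{1,s\rho\}^2]/s$. Since $\psi(s)\le1/s$, the function $\psi$ attains its maximum at some $s^*$.

If $\rho\ge\alpha/2$, there is a power of two $s$ with $1/\rho\le s<2/\rho\le4/\alpha$, and for it $\min\{1,s\rho\}^2/s>\rho/2$. These values of $\rho$ contribute at least $\alpha/2$ to $E\rho$. Hence $\sum_{s<4/\alpha}\psi(s)\ge\alpha/4$. The sum has at most $\log(8/\alpha)$ terms, so $\psi(s^*)\ge\kappa$ and $s^*\le1/\kappa$.

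We have $(1-e^{-1})\min\{1,s\rho\}\le h_s\le s\rho$. For $s\le s^*$ we also have $\min\{1,s\rho\}\ge(s/s^*)\min\{1,s^*\rho\}^2$. This proves (6).

Now let $s=s^*$ and $K=8L$. Then $E\,h_s^2\ge s\psi(s)/3$. Since $z^2e^{-z}\le\min\{1,z\}^2$ for $z\ge0$,

$$E\bigl[h_s^2(1-\rho)^{Ks}\bigr]\le\frac{E\bigl[(Ks\rho)^2e^{-Ks\rho}\bigr]}{K^2}\le\frac{s\,\psi(Ks)}{K}\le\frac{s\,\psi(s)}{K}.$$

As $1/3-1/8>1/5$, inequality (7) follows. $\square$

A *system of order $L$* is a list $\Phi$ of constraints on Boolean variables. Each constraint involves at most $L$ variables and has at most $L$ satisfying assignments of these variables, which are listed. Let $val(\Phi)$ be the largest fraction of the constraints that one assignment satisfies.

**Lemma 5** *For each fixed power of two $L\ge8$, it is NP-hard to distinguish systems of order $L$ with $val\ge1/2$ from those with $val\le4L2^{-L}$.*

*Proof.* Chan [2, Theorem 1.1] proved the following. Let $C$ be a balanced pairwise independent subgroup of $\mathbb Z_2^q$, $q\ge3$, and consider constraints requiring a $q$-tuple of literals to lie in $C$. For every $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $|C|2^{-q}+\delta$. Take the Hadamard code, for which $q=L-1$ and $|C|=L$. $\square$

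**Lemma 6** *For each $\gamma\in(0,1)$ there are a constant $c$ and a randomized algorithm with the following property. Its input is a 3SAT formula $\phi$, a sufficiently large $n\ge|\phi|^c$, an integer $L\in[n^\gamma/2,n^\gamma]$ and a rational $\sigma\in[1/n,1]$. In time polynomial in $n$ and the input length, it outputs a system of order $L$ with $m=\lfloor L/\sigma\rfloor$ constraints. With probability at least $1-1/n$, this system has $val\ge1/L$ if $\phi$ is satisfiable, and $val\le\sigma$ otherwise.*

*Proof.* We use randomized repetition, as in [19]. Choose a power of two $L_0\ge8$ with $4L_02^{-L_0}\le L_0^{-2/\gamma}$. Lemma 5 turns $\phi$ into a system $\Phi_0$ of order $L_0$. For suitable $c$ it has $N\le n^{\gamma/2}$ variables. Let $t$ be the least integer with $L_0^t\ge(4n)^{\gamma/2}$. Output $m$ independent constraints, each the conjunction of $t$ independent random constraints of $\Phi_0$. Each has at most $tL_0$ variables and at most $L_0^t=O(n^{\gamma/2})$ satisfying assignments, so the system has order $L$.

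If $\phi$ is satisfiable, an optimal assignment of $\Phi_0$ satisfies at least $m2^{-t}=\Omega(mn^{-\gamma/2})$ constraints in expectation. This quantity is at least $2m/L$ and is $\Omega(n^{\gamma/2})$, so the Chernoff bound gives the claim. Otherwise each assignment satisfies a new constraint with probability at most $L_0^{-2t/\gamma}\le\sigma/4$. It satisfies more than $\sigma m$ constraints with probability at most $(e/4)^{\sigma m}\le(e/4)^{L-1}$. Take a union bound over the $2^N$ assignments. $\square$

### 4.2 Two reductions

**Lemma 7** *Let $L\ge256$ and $1/\kappa$ be powers of two such that*

$$L^{10}\max\{\theta,\beta\}\le\kappa\le\frac{\alpha}{4\log(8/\alpha)}.\tag{8}$$

*There is a randomized procedure, running in expected time polynomial in $n$, which takes a power of two $1\le s\le1/\kappa$ and a system $\Phi$ of order $L$ with $m\le P/(L^3s)$ constraints, and has the following properties.*

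*(i) It never accepts if $val(\Phi)\le s\kappa/L^2$.*

*(ii) For some $s$ independent of $\Phi$, it accepts with probability at least $0.9$ if $val(\Phi)\ge1/L$.*

*Proof.* Put $\sigma=s\kappa/L^2$. By (8) we have $P\le n/4$, $\sigma\ge2/n$, and

$$\beta\le\kappa/L^{10},\qquad\eta\le\kappa/L^{10},\qquad\eta\le\kappa^2r/L^{20}.\tag{9}$$

A *candidate* $u$ is a constraint together with one of its satisfying assignments. We write $v\in u$ if the constraint involves the variable $v$, and $u(v)$ for the assigned value. There are at most $Lm$ candidates. If there are none, we reject. Otherwise we define two functions, each using pairwise disjoint blocks of the variables $x_1,\dots,x_n$.

*The first function* is used if $9Ls\le r$. Give each candidate $u$ two blocks of size $s$, and each variable $v$ of $\Phi$ one block of size $8Ls$. Let $X_u,X'_u,Y_v$ be the functions $\chi_A$ of these blocks, and put

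$$F_1=\sum_uX_uX'_u\Bigl(1-\sum_{v\in u}[Y_v\ne u(v)]\Bigr).$$

A term is positive only if its candidate agrees with the assignment $Y$. Hence $F_1\le m\,val(\Phi)$.

Each term is a signed sum of at most $3L$ products of two or three block indicators. By inclusion–exclusion, each product is a signed sum of at most seven functions $\chi_A$ with $|A|\le9Ls$. By (5), $F_1$ has cost $189L^3sm\le L^4sm$.

*The second function* is used if $2s\le r$. It is a weighted form of the conflict graph of [10], with weights taking the place of the sparsification in [18]. Give each candidate $u$ one block $A_u$ of size $s$, with indicator $X_u$. Let $D_v$ be the number of candidates involving $v$, and let $Z_{v,b}$ be the sum of $X_u$ over those with $u(v)=b$. Put

$$F_2=\sum_uX_u-\frac{L^2}{\sigma}\sum_{v:\,D_v>0}\frac{Z_{v,0}Z_{v,1}}{D_v}.$$

To bound $F_2$, give each $v$ a value $b$ that maximizes $Z_{v,b}$, and let $z_v=\min_bZ_{v,b}$. Among the candidates with $X_u=1$, at most $m\,val(\Phi)$ agree with this assignment and at most $\sum_vz_v$ disagree. Since $\sum_vD_v\le L^2m$,

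$$F_2\le m\,val(\Phi)+\sum_v\Bigl(z_v-\frac{L^2z_v^2}{\sigma D_v}\Bigr)\le m\,val(\Phi)+\sum_v\frac{\sigma D_v}{4L^2}\le m\,val(\Phi)+\frac{\sigma m}4.$$

The subtracted part of $F_2$ is a combination of products $X_uX_{u'}$ of conflicting candidates. The sum of its coefficients is at most

$$Q=\frac{L^2}{\sigma}\cdot\frac{L^2m}{4}=\frac{L^6m}{4s\kappa}.$$

The function $-X_uX_{u'}=\chi_{A_u\cup A_{u'}}-X_u-X_{u'}$ has cost $3s$. Hence $F_2$ has cost $Lm+3sQ\le L^6m/\kappa$.

*The procedure.* For each function $F$ in use, draw $3n$ independent samples from Lemma 3 with $\delta=\sigma m$. Accept if some sample has $F(T)>2\sigma m$. The upper bounds on $F_1$ and $F_2$ prove (i).

To prove (ii), fix an assignment $\xi$ that satisfies at least $m/L$ constraints. Call a candidate *good* if it agrees with $\xi$. Let $S$ contain the blocks of the good candidates and, in the case of $F_1$, the blocks of the variables with $\xi(v)=1$. All blocks together contain at most $10L^2sm\le P\le n/4$ variables. We can therefore enlarge $S$ to size $P$ using variables that lie in no block. Take $s^*$ from Lemma 4. We show that for suitable $s$ and $F$, with cost $W$,

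$$E\,F(T_S)\ge L\sigma m/6\qquad\text{and}\qquad\eta W\le\sigma m.\tag{10}$$

**Case 1** Suppose that $9Ls^*\le r$. Take $s=s^*$ and $F=F_1$. By (9), $\eta W\le sm\kappa/L^6\le\sigma m$.

Let $T'$ be the subset of $S$ that, given $\rho$, contains each element independently with probability $\rho$. On $T'$ the term of a candidate that is not good vanishes. The term of a good candidate has expectation at least $s\kappa/5$, by (7). Thus $E\,F_1(T')\ge sm\kappa/(5L)$.

Each term depends on at most $j=9L^2s$ variables and takes values in an interval of length $L$. For an urn with $P$ balls of two colours, the colour sequences of at most $j$ draws with and without replacement are within total variation distance $2j/P$ [3, Theorem 4]. A variable outside $S$ belongs to $T_S$ with probability at most $P/(n-P)\le2\beta$. By Lemma 2, the restrictions of $T_S$ and $T'$ to the variables of a term are therefore within distance $4j\beta$. Summing over the candidates and using (9), we obtain

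$$E\,F_1(T_S)\ge\frac{sm\kappa}{5L}-36L^4sm\beta\ge\frac{sm\kappa}{6L}=\frac{L\sigma m}6.$$

**Case 2** Suppose that $9Ls^*>r$. Let $s$ be the largest power of two not exceeding $\min\{s^*,r/2\}$, and take $F=F_2$. Either $s=s^*$ or $s>r/4$, so $r\le9Ls$. By (9), $\eta W\le\kappa rm/L^{14}\le\sigma m$.

Let $\mu$ be the probability that $T_S$ meets a given block of size $s$ inside $S$. Sampling without replacement misses the block with conditional probability at most $(1-\rho)^s$. Hence $\mu\ge E\,h_s\ge s\kappa/2$, by (6). A block outside $S$ is met with probability at most $2s\beta\le\mu$.

Of two conflicting candidates $u,u'$, at least one, say $u'$, is not good. Condition on $|T_S|$ and on $T_S\cap(S\cup A_u)$. The rest of $T_S$ is a uniformly random subset, of size at most $P$, of at least $n/2$ remaining variables. It meets $A_{u'}$ with probability at most $2s\beta$. Thus $E[X_uX_{u'}]\le2s\beta\mu$, and

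$$E\,F_2(T_S)\ge\frac{m\mu}L-2s\beta\mu Q=m\mu\Bigl(\frac1L-\frac{L^6\beta}{2\kappa}\Bigr)\ge\frac{m\mu}{2L}\ge\frac{L\sigma m}4.$$

This proves (10) in both cases, and the choice of $s$ did not depend on $\Phi$. By Lemma 3, each sample has $E\,F(T)\ge(L/6-2)\sigma m\ge3\sigma m$. Since $F\le2m$, it has $F(T)>2\sigma m$ with probability at least $\sigma/2\ge1/n$. The procedure therefore accepts with probability at least $1-e^{-3}>0.9$. $\square$

### 4.3 The threshold

**Theorem 2** *Assume that $NP\ne RP$. The following statements hold even for one agent whose clauses have at most one negation each.*

*(a) There is an absolute constant $C$ such that, for all fixed $\eta\in(0,1]$ and $2\le r\le\infty$, no polynomial $\eta$-truthful mechanism has guarantee $C\,\theta\log^{11}(2/\eta)$ for all $n$ and $P$.*

*(b) Let $\varepsilon>0$, and let $P(n)$, $r(n)\ge2$ and $\eta(n)\in[0,1]$ be computable in time polynomial in $n$. No polynomial $\eta$-truthful mechanism for these parameters has guarantee $n^\varepsilon(\theta+\beta)$ for all large $n$.*

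*Proof.* A guarantee above one is impossible, so we may assume that the stated guarantees are at most one. In each part we decide 3SAT with bounded error in expected polynomial time. This gives $NP\subseteq BPP$, and hence $NP=RP$ [12].

(a) Let $L$ be the least power of two that is at least $\max\{256,2\log(1/\eta)\}$. For large enough $C$, the guarantee satisfies $\alpha\ge8L^{10}\theta\log(8/\eta)$, and in particular $\alpha\ge\eta$. Choose $\kappa\in[L^{10}\theta,2L^{10}\theta)$ with $1/\kappa$ a power of two. The right inequality of (8) then holds.

Given a system from Lemma 5 with $m$ constraints, take $P=L^{10}m/\kappa$ and $n=P^2$. Then (8) holds, and $m\le P/(L^3s)$ for all $s\le1/\kappa$. Moreover,

$$4L2^{-L}\le2^{-L/2}\le\eta\le s\kappa/L^2.$$

So we distinguish the two cases of Lemma 5 by running the procedure of Lemma 7 for every $s$.

(b) We may assume that $\varepsilon<1$. Put $\gamma=\varepsilon/11$. Given a formula $\phi$, take $n$ polynomial in $|\phi|$ and large enough for Lemma 6. Choose powers of two $L$ and $1/\kappa$ with

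$$n^\gamma/2<L\le n^\gamma,\qquad L^{10}(\theta+\beta)\le\kappa<2L^{10}(\theta+\beta).$$

Since $\alpha\ge\beta\ge n^{-1/2}$, we have $\log(8/\alpha)=O(\log n)$. Hence (8) holds for large $n$.

For each of the $O(\log n)$ powers of two $s\le1/\kappa$, apply Lemma 6 with $\sigma=s\kappa/L^2$. The resulting system satisfies $L^3sm\le L^6/\kappa\le1/\beta\le P$, so we can run the procedure of Lemma 7 on it. Accept if some run accepts. An unsatisfiable formula is accepted with probability $o(1)$, and a satisfiable one with probability at least $0.9-o(1)$. $\square$

## 5 Other classes of instances

Consider the proof of Theorem 2(b) for $\eta=0$ and $r=2$. It uses only $F_2$ with $s=1$, which has the form

$$\sum_ux_u-\sum_{u,u'}c_{uu'}x_ux_{u'},\qquad c_{uu'}\ge0,\tag{11}$$

and the cost of this function plays no role. The proof therefore applies to any class of clauses that is closed under renaming, contains the unit clauses $x_i$, and expresses (11) up to a constant on feasible sets. In this section $P(n)$ is as in Theorem 2(b).

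**Theorem 3** *Suppose that exactly $P$ variables must be true and that clauses have no negations. There is a polynomial truthful mechanism with guarantee $\beta$. Unless $NP=RP$, there is none with guarantee $n^\varepsilon\beta$ for any $\varepsilon>0$, even for one agent with clauses of length at most two. In particular, the worst case guarantee $n^{-1/2}$ cannot then be improved to $n^{-1/2+\varepsilon}$.*

*Proof.* Valuations are monotone, so the argument of Theorem 1 gives the guarantee $\beta$ for VCG over the cyclic intervals of length exactly $P$. For the negative part, on sets of size $P$ we have

$$-x_ux_{u'}=(x_u\vee x_{u'})+\sum_{i\ne u}x_i+\sum_{i\ne u'}x_i-2P,$$

so (11) can be expressed. For the last claim take $P=\lfloor\sqrt n\rfloor$. $\square$

We return to the constraint $|T|\le P$. The *type* of a clause is the pair $(|I_j^+|,|I_j^-|)$.

**Theorem 4** *Restrict the clauses to a set $\Gamma$ of types that is closed under passing to nonempty subclauses.*

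*(a) If $\Gamma$ allows no negated literal, or no unnegated literal, or only unit clauses, then there is a polynomial truthful mechanism with guarantee at least $1-e^{-1}$.*

*(b) If $\Gamma$ consists of the types of $x$, $\bar x$ and $\bar x\vee y$, then a polynomial truthful mechanism with a constant guarantee for all $n$ and $P$ yields a randomized constant factor approximation for Densest $k$-Subgraph.*

*(c) For every other $\Gamma$ and every $\varepsilon>0$, no polynomial truthful mechanism has guarantee $n^\varepsilon\beta$ unless $NP=RP$.*

*Proof.* (a) In the first case use [6]. In the second the empty set is optimal. In the third the optimum is found by sorting, so VCG is polynomial.

(b) Let $F(T)$ count the edges induced by $T$ in a graph with at least one edge, and let $S$ be a densest set of size $P=k$. Let $\alpha$ be the guarantee. If $\alpha P<2$, we find $S$ by enumeration. Otherwise Lemma 2 and Jensen's inequality give

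$$E\,F(T_S)=F(S)\,\frac{E[\rho P(\rho P-1)]}{P(P-1)}\ge\frac{\alpha^2}2F(S).$$

Since $x_ux_v=x_u+(\bar x_u\vee x_v)-1$, Lemma 3 applies to $F$. With $\delta=\alpha^2/4$, it gives a set of at most $k$ vertices that induces at least $\alpha^2F(S)/4$ edges in expectation.

(c) Here $\Gamma$ contains both unit types. It also contains the type of $x\vee y$ or of $\bar x\vee\bar y$, because among any three literals two have the same sign. Thus (11) can be expressed by one of the identities

$$-xy=(x\vee y)+\bar x+\bar y-2=(\bar x\vee\bar y)-1.\qquad\square$$

By [13], the approximation in part (b) does not exist under the randomized exponential time hypothesis. Under this hypothesis, the classes in part (a) are the only ones closed under subclauses that admit a constant truthful guarantee.

## 6 Discussion

Assuming $NP\ne RP$, we have shown that the best guarantee of a polynomial $\eta$-truthful mechanism for CC-MAX SAT is $\eta+\sqrt{\eta/r}+1/P+P/n$, up to a factor $n^\varepsilon$ for every $\varepsilon>0$. The dependence on $r$ comes from clauses with exactly one negation, which form Case 2 of the analysis in [17]. Lemma 1 uses no bound on the length of the other clauses.

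We have not optimized the logarithmic factor in Theorem 2(a), and we do not know whether it can be removed. The order of the best guarantee for the class in Theorem 4(b) is also open. Finally, our reductions give many clauses to one agent. They leave open whether the guarantee $1-e^{-1}$ can be attained truthfully when each agent holds a single private clause.
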